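# Maximizing the Diversity of Exposure When Attention Is Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform can counter filter bubbles by recommending articles that users then pass on. Matakos, Aslay, Galbrun and Gionis gave an approximation algorithm for this task, assuming that articles spread independently and that users attend to everything that reaches them. We study the task when feeds are finite, so that each recommendation displaces another item. Sharing may depend on leanings and change over time, and the platform acts in many rounds. The objective is then neither monotone nor submodular, and the usual greedy algorithm has no constant guarantee.

We show that a greedy plan built *backward in time* obtains at least 1/3 of the diversity achieved by the best fully adaptive policy, for every monotone submodular diversity measure. The constant is exact: no plan fixed in advance can guarantee more. We also locate the boundary of tractability. If users choose between two competing items by any rule that depends on their content, however weakly, the problem is NP-hard to approximate within any polynomial factor.

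## 1 Introduction

Many people learn about public affairs from a social-media feed. When that feed mostly repeats what they already believe, they live in a filter bubble [1]. One remedy is to insert a few well-chosen articles and let the users spread them.

Matakos et al. [2] turned this remedy into an optimization problem. Articles and users have leanings on a spectrum, sharing probabilities depend on these leanings, and a user is well served if the articles she sees leave no wide gap in the spectrum. They proved that the objective is monotone and submodular, and obtained a 1/2-approximation.

Their model limits the number of recommendations per user, but places no limit on the items that arrive organically. Articles therefore never interfere with each other. Real feeds are finite, and competition for attention strongly affects which items survive [3], [4]. A recommendation takes the place of another item, and so removes that item from every feed it would later have reached. Recommending more can lower diversity. A platform that watches the feeds also seems to have a large advantage, since it can see what is missing and what is safe to replace.

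In this paper we show that the problem nevertheless has a constant-factor solution that needs no monitoring. We plan the last round first. An earlier recommendation cannot damage a later one, so nothing already planned is lost. A later recommendation may block a valuable earlier item. However, that item is determined by the past, whereas its further spread is determined by the future, and we could have recommended it ourselves. This lets us charge the loss to our own gain.

Our contributions are the following.

- We give a backward greedy algorithm whose fixed schedule achieves 1/3 of the best adaptive policy, under an arbitrary matroid constraint in each round (Theorem 2). To our knowledge, this is the first constant-factor guarantee for diversity of exposure with both displacement and leaning-dependent sharing.
- We prove that no fixed schedule can guarantee more, even for the diversity measure of [2] (Theorem 3). Thus the adaptivity gap is exactly 3.
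- We prove a dichotomy for rules that choose between two competing items. A rule that ignores content preserves the guarantee, and every other rule makes the problem inapproximable (Theorem 1).
- We obtain constant factors for budgets shared across rounds (Theorem 4), and implement the algorithm in one backward sweep over reverse samples (Theorem 5).

The results also address two directions proposed in [2]: other diversity functions, and probabilities that vary over time.

## 2 Related work

**Filter bubbles and echo chambers.** Garimella et al. [5] and Becker et al. [6] balance exposure among campaigns. As in [2], the campaigns do not displace one another. The closest work with finite feeds is by Vendeville et al. [7], who build on the feed model of Giovanidis et al. [8]. They optimize a quadratic function of the *average* composition of each feed. They assume that reposting ignores content, and leave preferential reposting open. We score the sets of items that users actually see, and for this objective we separate tractable from intractable forms of preference.

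**Influence maximization and adaptivity.** Possible worlds [9] and reverse sampling [10] are the standard tools of influence maximization. Competition is known to destroy submodularity in several models [11]. The adaptivity gap is $e/(e-1)$ for stochastic submodular maximization over a matroid [12], and 2 for submodular probing [13]. For a single cascade, see [14] and the recent bounds in [15]. In these adaptivity results, an additional action never lowers the objective.

**Ordered greedy algorithms.** Désir et al. [16] and Udwani [17] obtain constant factors for non-submodular objectives by controlling the order in which elements are considered. Reverse time plays a role similar to Udwani's submodular order, although our objective is not monotone and our benchmark is adaptive. We also use the greedy exchange argument of Fisher et al. [18], and threshold and swap rules from streaming algorithms [19], [20]. Tracing content back along lines of ancestry comes from the voter model [21].

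## 3 Problem definition

**Notation.** There is a set $V$ of $n$ users, a finite set $H$ of items, a finite set $W$ of *slots*, and rounds $1,\dots,T$. A slot is a place in a feed and holds exactly one item. The set $H$ may contain a null item $\bot$, representing off-topic content, which causes no exposure. The initial contents are given. A *site* is a pair $e=(w,t)$ of a slot and a round, and we write $t(e)=t$.

**Propagation model.** At the start of round $t$, the platform overwrites some slots with items of its choice from $H$. Then a random outcome $\omega_t$ specifies:

1. for each slot $w$ and item $i$, the set $E_t(w,i)$ of users who are exposed to $i$ if $w$ holds $i$;
2. for each slot $w$, a *parent* slot $\mathrm{par}_t(w)$ and a map $\varphi_{t,w}:H\to H$.

If the parent of $w$ holds $i$, then $w$ enters round $t+1$ holding $\varphi_{t,w}(i)$.

The outcomes $\omega_1,\dots,\omega_T$ are independent and can be sampled. Their distributions may differ, and correlations within a round are arbitrary. So where a user looks does not depend on content, but what she does with the item she finds may depend on it in any way.

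*Example 1: finite feeds.* Each user owns $b$ slots and is exposed to their contents. In each round a random user $u$ looks at a random slot of her feed and finds an item $i$. She reposts it with probability $p_u^i(t)$, and otherwise posts an item of her own. The post replaces a random item in each follower's feed, and all other slots keep their contents. When $p_u^i(t)$ depends only on $u$, this is a discrete-time form of the model in [7], [8]. We allow any dependence on leanings.

*Example 2: independent cascades.* Let $T=1$, and give user $u$ a set of $k_u$ slots holding $\bot$. Let $E_1(w,i)$ be the set of users reached by an independent cascade of item $i$ from the owner of $w$. With a budget of $k$ slots, this is the problem of [2].

**Quantifying diversity of exposure.** An *exposure* is a triple $(v,i,t)$. A set $Z$ of exposures has score $f(Z)$, where $f$ is nonnegative, monotone and submodular. We write $f(D\mid Z)=f(D\cup Z)-f(Z)$, which is non-increasing in $Z$.

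Typically $f=\sum_v f_v$, where $f_v$ depends on the exposures of $v$. For the *gap score* of [2], users and items have leanings in $[-1,1]$. We cut $[-1,1]$ at the leaning of $v$ and at the leanings of the items she has seen, and set
$$f_v=1-\tfrac14\sum_{\text{pieces }J}|J|^2 .$$
Other admissible scores count distinct viewpoints, or add up diversity over time windows.

All our lower bounds use the gap score, with users of leaning 1 and non-null items of leaning 0. The score is then half the number of users who see a non-null item.

**Schedules and policies.** A *schedule* $A$ is a set of (site, item) pairs with distinct sites, fixed in advance. We write $S(A)$ for its sites, and $A_{\ge t}$ for its entries in rounds $t,\dots,T$. A *policy* $\pi$ chooses its recommendations for round $t$ after seeing $\omega_1,\dots,\omega_{t-1}$. It may be randomized and computationally unbounded. We write $Z(A)$ and $Z(\pi)$ for the resulting sets of exposures, and $F(A)$ and $F(\pi)$ for their expected scores.

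**Constraints.** The slots overwritten in round $t$ must be independent in a matroid $\mathcal M_t$ on $W$. The main example allows $k$ recommendations in the round, at most $k_u$ of them in the feed of user $u$.

**Problem 1 (Diversity exposure maximization with finite attention).** *Find a feasible schedule $A$ that maximizes $F(A)$.*

We measure solutions against the stronger benchmark $\mathrm{OPT}=\max_\pi F(\pi)$, where the maximum is over feasible policies. Independence between rounds is needed for this comparison. Without it, $\omega_1$ could reveal the only item that a user will accept in round 2, and the gap would grow with $|H|$.

## 4 Theoretical analysis

### 4.1 Possible-world semantics

A *possible world* $\omega=(\omega_1,\dots,\omega_T)$ defines a forest on the sites, in which $(w,t+1)$ is a child of $(\mathrm{par}_t(w),t)$.

Fix a schedule $A$ and a site $e$. The *territory* of $e$ consists of $e$ and those descendants whose path from $e$ contains no site of $S(A)$ other than possibly $e$. Place item $i$ at $e$ and carry it through the territory by the maps $\varphi$. Let $D_A(e,i)$ be the set of exposures produced on the territory. By construction,

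$$D_A(e,i)\text{ depends only on }\omega_{t(e)},\dots,\omega_T\text{ and on }A_{\ge t(e)+1}. \tag{1}$$

Let $D_A^0$ be the set of exposures produced at sites that are not in $S(A)$ and have no ancestor in $S(A)$. Then
$$Z(A)=U(A)\cup D_A^0,\qquad\text{where } U(A)=\bigcup_{(e,i)\in A}D_A(e,i).$$

For a schedule $P$ with no entry before round $t(e)$, define the *gain*
$$g(e,i\mid P)=\mathbb E\big[f\big(D_P(e,i)\mid U(P)\big)\big].$$
The gain ignores whatever the recommendation would displace. By (1) and submodularity,

$$\text{adding entries of round }t(e)\text{ to }P\text{ cannot increase }g(e,i\mid P). \tag{2}$$

List the entries of $A$ as $a_1,a_2,\dots$ in non-increasing order of round, and put $\delta(a_l)=g(a_l\mid\{a_1,\dots,a_{l-1}\})$. By (1), adding $a_l$ leaves the territories of the entries listed before it unchanged. The gains therefore telescope:

$$\delta(A):=\sum_l\delta(a_l)=\mathbb E[f(U(A))]-f(\emptyset)\le F(A). \tag{3}$$

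### 4.2 Hardness and approximation

We first show that the approach of [2] does not survive displacement.

**Lemma 1.** *The function $F$ is neither monotone nor submodular. The algorithm that repeatedly makes the addition that increases $F$ most, until no addition increases it, may obtain only a fraction $3/(T+1)$ of the value of the best schedule.*

*Proof.* Let $T\ge3$. There is one slot, initially null, which keeps its content and may be overwritten in every round. For $1<t<T$, one user is exposed only if the slot holds item $t$ in round $t$. One more user is exposed only if it holds item 0 in round 1, and two more only if it holds item 0 in round $T$. The best schedule reaches all $T+1$ users.

The algorithm starts with item 0 in round 1, which reaches three users. Any addition that reaches another user loses the last two, so the algorithm stops. In particular, adding item 2 in round 2 changes the count by $-1$. If item 0 is also recommended in round $T$, the same addition changes the count by $+1$. ∎

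Next we ask whether a slot could be allowed to choose between two parents. Fix $H$ and a *selection rule* $q:H\times H\to[0,1]$. In the *$q$-extended model*, the outcome $\omega_t$ may give a slot two parents. If they hold $x$ and $y$, the slot receives $x$ with probability $q(x,y)$ and $y$ otherwise, using a fresh coin. This describes a user who tends to repost the more congenial of two items. It also describes an incoming item $x$ that evicts the current item with a probability depending on $x$.

**Theorem 1.** *If $q$ is constant on the pairs with $x\ne y$, then the $q$-extended model is a special case of Section 3. For every other fixed $q$ and every constant $c>0$, it is NP-hard to distinguish instances of size $N$ in which some schedule scores at least $1/4$ from those in which every policy scores at most $N^{-c}$.*

*Proof.* If $q$ is constant off the diagonal, the choice of parent can be drawn without looking at the contents. Suppose that it is not.

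*A biased gate.* There are items $a$ and $x,y\ne a$ with $q(x,a)\ne q(a,y)$. Otherwise, for each $a$, all off-diagonal values involving $a$ would equal one number $\kappa_a$. Then $\kappa_a=q(a,a')=\kappa_{a'}$ for all $a\neq a'$, a contradiction.

Represent bits by two distinct items. Using the maps $\varphi$, encode a first input bit by $0\mapsto a$, $1\mapsto x$, and a second by $0\mapsto a$, $1\mapsto y$. Apply the selection rule, and decode $a$ as 0 and every other item as 1. This gate preserves unanimous inputs. On independent inputs that equal 1 with probability $z$, it outputs 1 with probability
$$z+\beta z(1-z),\qquad \beta=q(x,a)-q(a,y).$$
Exchanging the names of the bits reverses the sign of $\beta$. So both signs are available, and we may assume $0<\beta\le1$.

*Amplification.* We build a reliable OR from unreliable parts, in the spirit of von Neumann [22]. Take $L$ slots, with $L$ even, and copy each of the two inputs into half of them. Run $L$ generations, in each of which every slot applies the gate to two independent uniform slots of the previous generation. Output the first slot of the last generation.

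If both inputs are 0, the output is 0. Otherwise the fraction $z$ of ones is initially at least $1/2$. While $z\ge1/2$, the next fraction $z'$ has mean at least $1/2+\beta/4$. By Hoeffding's inequality, it falls below $1/2$ with probability at most $e^{-\beta^2L/8}$. Moreover,
$$\mathbb E[1-z'\mid z]=(1-z)(1-\beta z)\le(1-\beta/2)(1-z).$$
The output is therefore wrong with probability at most $Le^{-\beta^2L/8}+(1-\beta/2)^L$. The gate of the opposite sign gives an equally reliable AND.

*Reduction.* Take a Vertex Cover instance with $m$ edges, no isolated vertices, and budget $k$. Each vertex has a slot holding 0. The platform may overwrite $k$ of these slots in round 1 and none later, and any changed content is read as 1. Compute the AND, over all edges, of the OR of the two endpoints. This takes fewer than $2m$ gadgets, and we set $L=2m$. One user is exposed exactly when the output is 1.

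The instance has size polynomial in $m$, and all gadgets are correct except with probability $2^{-\Omega(m)}$. A cover of size at most $k$ gives score $1/2-2^{-\Omega(m)}$. If there is no such cover, every policy scores at most $2^{-\Omega(m)}$. ∎

The maps in this proof only rename items. They are unnecessary if there are two items and two kinds of users, each kind slightly favoring one item.

We return to the model of Section 3.

> **Algorithm 1: Backward Greedy**
>
> 1. Set $A\leftarrow\emptyset$.
> 2. For $t=T,T-1,\dots,1$, repeat the following while some unused site of round $t$ can be added without violating $\mathcal M_t$: among all such sites $e$ and all items $i$, add to $A$ a pair $(e,i)$ that maximizes $g(e,i\mid A)$.
> 3. Return $A$.

The analysis rests on a comparison between an arbitrary schedule and an arbitrary policy. Define the *residual gain* of a site by
$$m_A(e)=\max_{i\in H}\, g\big(e,i\mid A_{\ge t(e)}\big).$$

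**Lemma 2.** *Let $A$ be a schedule, let $\pi$ be a policy, and let $O$ be the random set of sites that $\pi$ overwrites. Then*
$$F(\pi)\le F(A)+\mathbb E\sum_{e\in S(A)\cup O}m_A(e).$$

*Proof.* Run $A$ and $\pi$ in the same possible world, and put $Q=S(A)\cup O$. Let $X(e)$ be the item at site $e$ under $\pi$, after the recommendations of that round.

Take any site $z$ and walk from $z$ toward its root. If the walk avoids $Q$, then $z$ holds the same item in both runs, and its exposures lie in $Z(A)$. Otherwise, let $e$ be the first site of $Q$ on the walk, possibly $z$ itself. Then $z$ is in the territory of $e$, and its content under $\pi$ arises by carrying $X(e)$ along the path. Hence
$$Z(\pi)\subseteq Z(A)\cup\bigcup_{e\in Q}D_A(e,X(e)).$$
By (1), we have $U(A_{\ge t})\subseteq Z(A)$ for every $t$. Monotonicity and submodularity now give
$$f(Z(\pi))\le f(Z(A))+\sum_e\sum_{i\in H}\mathbf 1[e\in Q,\ X(e)=i]\cdot f\big(D_A(e,i)\mid U(A_{\ge t(e)})\big).$$
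In each term, the indicator depends only on $\omega_1,\dots,\omega_{t(e)-1}$ and the coins of $\pi$. By (1), the other factor depends only on $\omega_{t(e)},\dots,\omega_T$. The two are independent, so the term has expectation at most $\Pr[e\in Q,\ X(e)=i]\,m_A(e)$. Summing over $i$ and $e$ proves the lemma. ∎

**Theorem 2.** *Algorithm 1 returns a feasible schedule with $F(A)\ge\mathrm{OPT}/3$.*

*Proof.* Fix a round $t$. Let $e_1,\dots,e_r$ be the sites chosen in it, in order, and let $\delta_1,\dots,\delta_r$ be their gains. These sites form a basis of $\mathcal M_t$.

Let $I$ be any independent set of sites of round $t$. Order its elements by the first index $l$ for which they are spanned by $\{e_1,\dots,e_l\}$. At most $j-1$ elements of $I$ are spanned by $\{e_1,\dots,e_{j-1}\}$, so the $j$-th element of $I$ was available when $e_j$ was chosen. By the greedy choice and (2), its residual gain is at most $\delta_j$. Therefore
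$$\sum_{e\in I}m_A(e)\le\delta_1+\dots+\delta_r. \tag{4}$$

In every round, apply (4) once to the sites of $A$ and once to the sites used by an optimal policy. Lemma 2 and (3) give
$$\mathrm{OPT}\le F(A)+2\delta(A)\le3F(A).\qquad∎$$

With a random schedule, the guarantee can hold for every user separately.

**Corollary 1.** *Let each $f_v$ be nonnegative, monotone and submodular. For every feasible policy $\pi$, there is a distribution over feasible schedules that gives every user at least one third of her expected score under $\pi$.*

*Proof.* Write $F_v$ for the expected score of user $v$. For any weights $\lambda_v\ge0$, Theorem 2 applied to $\sum_v\lambda_vf_v$ gives a schedule with $\sum_v\lambda_v\big(F_v(A)-F_v(\pi)/3\big)\ge0$. There are finitely many schedules, so the minimax theorem gives the required distribution. ∎

### 4.3 The factor 3 is exact

A fixed schedule can waste a recommendation in two ways. The item may be overwritten before it spreads, or it may reach people who already have it. We construct an instance in which every schedule suffers both losses and a policy avoids them.

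**Theorem 3.** *For every $\epsilon>0$ there is an instance in which every feasible schedule satisfies $F(A)\le(1/3+\epsilon)\,\mathrm{OPT}$. The instance uses the gap score and one recommendation per round, and each map either keeps an item or replaces it by $\bot$.*

*Proof.* Let $M$ be a large integer, and put
$$h=M^2,\qquad C=M^4,\qquad T=MhC,\qquad p=\frac1{MC}.$$
All limits below are as $M\to\infty$.

*The instance.* The items are $1,\dots,h$ and $\bot$. There are $C$ *communities*, occupying positions $1,\dots,C$. Each has $M$ *buffer* slots and $T$ *archive* slots, all initially null. In each round the platform may overwrite one buffer slot. For each round $t$ and item $i$ there is one user, who is exposed exactly when an archive slot in position 1 holds $i$ in round $t$.

The transition after round $t$ has three independent steps.

1. *Flush.* A buffer slot is chosen uniformly among all $MC$. Its content moves to archive slot $t$ of its community, and it becomes null.
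2. *Forget.* A community and a non-null item are chosen uniformly. All copies of that item in the community's archive become null.
3. *Shuffle.* The communities are permuted uniformly among the positions. Independently, the buffer contents within each community are permuted uniformly.

Every slot has a single parent, chosen without regard to content, so this is an instance of our model.

From now on we follow communities and their buffer slots through the shuffles. We may suppose that a shuffle also precedes round 1. The community in position 1 is uniform and independent of the archives. Hence the expected score is $Th/2$ times the expected fraction of the $h$ items present in an archive, averaged over communities and rounds. Fix a community. We show that this average fraction is $1-o(1)$ for some policy, and at most $1/3+o(1)$ for every schedule.

*A good policy.* Refill the buffer slot that was just flushed, using an item absent from both the buffer and the archive of its community, if there is one.

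Let $X_t$ be the number of items absent from both in our community, after the recommendation of round $t$. Let $Y$ indicate that the next forget step picks this community and one of the $h-X_t$ items it holds. Let $Y'$ indicate that the next flush is in this community. A flush by itself does not change the number of absent items, so $0\le X_{t+1}\le\max(X_t+Y-Y',0)$. Given the past,
$$\mathbb E[Y-Y']=-\frac{X_t}{hC},\qquad \mathbb E[(Y-Y')^2]\le\frac2C.$$
It follows that
$$\mathbb E X_{t+1}^2\le\Big(1-\frac2{hC}\Big)\mathbb E X_t^2+\frac2C.$$
Summing over $t$ and using $X_1=h$, we obtain
$$\frac1T\sum_{t=1}^T\frac{\mathbb E X_t^2}{h^2}\le\frac{hC}{2T}+\frac1h=o(1).$$
The archive contains at least $h-X_t-M$ distinct items. By Cauchy–Schwarz, the average fraction present is $1-o(1)$.

*Any schedule.* Because of the shuffles, each recommendation lands in a uniform buffer slot. The landings are independent of one another and of all flush and forget steps.

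Consider the vector that indicates which of our community's $M$ buffer slots receives a given recommendation. It equals each unit vector with probability $p$, and is zero otherwise. Its total variation distance from $M$ independent Bernoulli$(p)$ variables is
$$M\big(p-p(1-p)^{M-1}\big)\le(Mp)^2=C^{-2}.$$
The same holds for the vector that indicates a flush. Replace all these vectors by independent variables, and let the archive receive everything that is flushed. This changes any probability by at most $2T/C^2=2/M$. The $M$ buffer slots now evolve independently and with the same law.

Let $u_t$ be the probability that a given buffer slot is non-null just before the flush of round $t$. Then $u_1\le p$ and $u_{t+1}\le p+(1-p)^2u_t$, whether or not a recommendation is made in round $t+1$. By induction,
$$u_t\le\frac1{2-p}.$$
Fix a round $t$. Let $\rho_i(s)$ be the probability that a given buffer slot flushes item $i$ during the preceding $s$ rounds. Counting non-null flushes gives
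$$\sum_{i=1}^h\rho_i(s)\le\frac{sp}{2-p}.$$

Extend the forget steps to the rounds before round 1, in which nothing is flushed. Let $G$ be the number of consecutive rounds just before $t$ in which our community did not forget item $i$. Then $\Pr[G\ge s]=(1-1/(hC))^s$. This law is the same for all $i$, and $G$ is independent of the buffers.

Item $i$ is absent from the archive exactly when no slot flushed it in those $G$ rounds. By convexity, the expected fraction of absent items is
$$\mathbb E\,\frac1h\sum_{i=1}^h\big(1-\rho_i(G)\big)^M\ \ge\ \mathbb E\Big(1-\frac{G/(hC)}{(2-p)M}\Big)_+^M .$$
The right side depends neither on $t$ nor on the schedule. The variable $G/(hC)$ converges in distribution to an exponential variable of mean 1. The function $\big(1-\frac{x}{(2-p)M}\big)_+^M$ converges to $e^{-x/2}$ uniformly on $x\ge0$. So the right side tends to
$$\int_0^\infty e^{-x/2}e^{-x}\,dx=\frac23 .$$
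The expected fraction present is therefore at most $1/3+o(1)$. ∎

### 4.4 Budgets shared across rounds

Lemma 2 makes no reference to the constraints. It therefore also applies when a budget or an attention bound covers the whole horizon. In the next theorem, $\mathrm{OPT}$ refers to policies that obey the stated constraint in every execution.

**Theorem 4.** *With polynomially many evaluations of $g$ and $F$, one can find:*

*(a) for a total budget of $k$ sites and any $\epsilon\in(0,1)$, a feasible schedule of value at least $(1-\epsilon)\,\mathrm{OPT}/3$;*

*(b) for any matroid on the set of all sites, a feasible schedule of value at least $\mathrm{OPT}/(3+2\sqrt2)$.*

*Proof.* In both cases we start with $A=\emptyset$ and scan the sites in non-increasing order of round. On reaching $e$, we compute $\delta(e)=\max_i g(e,i\mid A)$. To *accept* $e$ means to add it to $A$ with a maximizing item. By (2), the final schedule satisfies $m_A(e)\le\delta(e)$ for every scanned site.

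(a) Accept $e$ when $\delta(e)\ge\tau$, and stop after $k$ acceptances. If there are $k$ acceptances, then $F(A)\ge k\tau$ by (3). Otherwise every site outside $S(A)$ has residual gain below $\tau$, and Lemma 2 gives $\mathrm{OPT}\le2F(A)+k\tau$. So any $\tau$ with $(1-\epsilon)\mathrm{OPT}\le3k\tau\le\mathrm{OPT}$ suffices.

Let $\gamma$ be the larger of $F(\emptyset)$ and $\max_{e,i}g(e,i\mid\emptyset)$. By (3) and Lemma 2, we have $\gamma\le\mathrm{OPT}\le(k+1)\gamma$. We can therefore try a geometric grid of $O(\epsilon^{-1}\log(k+1))$ thresholds and keep the best result.

(b) Discard the loops of the matroid and let $\alpha=\sqrt2$. Maintain a feasible subschedule $B\subseteq A$. If $e$ can be added to $B$, accept it and add it. Otherwise, let $e'$ minimize $\delta$ among the other sites of the circuit that $e$ forms with $B$. If $\delta(e)>(1+\alpha)\delta(e')$, accept $e$ and exchange it for $e'$ in $B$, keeping $e'$ in $A$. At the end, return $B$.

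Each exchange increases $\delta(B)$ by at least $\alpha\delta(e')$. Hence
$$\delta(A\setminus B)\le\delta(B)/\alpha. \tag{5}$$

Let $B_s$ be the set of sites of $B$ with $\delta\ge s$. Its span never shrinks, because an exchange removes a lightest element of a circuit. Once $e$ has been scanned, it lies in this span for every $s\le\delta(e)/(1+\alpha)$. An independent set $O$ therefore has at most $|B_s|$ sites with $\delta\ge(1+\alpha)s$. Integrating over $s$ gives
$$\delta(O)\le(1+\alpha)\delta(B). \tag{6}$$

Finally, $Z(B)$ contains $D_A^0$ and every $D_A(a)$ with $a\in B$. Expand $f(Z(A))$ into marginal values, taking the sets $D_A(a)$ in scanning order and $D_A^0$ last. Omitting the sets of $A\setminus B$ can only increase the remaining marginal values. Thus $F(B)\ge F(A)-\delta(A\setminus B)$, which is at least $\delta(B)$ by (3). Lemma 2, (5) and (6) now yield
$$\mathrm{OPT}\le F(A)+\delta(A)+(1+\alpha)\delta(B)\le\Big(3+\alpha+\frac2\alpha\Big)F(B).\qquad∎$$

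## 5 Scalable approximation algorithms

The gains are expectations and must be estimated. Reverse sampling suits Algorithm 1, since both move backward in time. In this section $f=\sum_vf_v$, where each $f_v$ is monotone and submodular with values in $[0,1]$.

### 5.1 Reverse co-exposure tables

We adapt the reverse co-exposure sets of [2]. A sample consists of a uniform user $v$ and a possible world. When the algorithm reaches round $t$, the sample stores the set $R_t(w,i)$ of exposures of $v$ in $D_A((w,t),i)$, for each slot $w$ and item $i$. Starting from an empty table $R_{T+1}$, we have
$$R_t(w,i)=\{(v,i,t):v\in E_t(w,i)\}\ \cup\bigcup_{\substack{w':\ \mathrm{par}_t(w')=w\\ (w',t+1)\notin S(A)}}R_{t+1}\big(w',\varphi_{t,w'}(i)\big).$$

The sample also stores the exposures $U_v$ of $v$ in $U(A)$. When the algorithm selects $((w,t),i)$, we add $R_t(w,i)$ to $U_v$. We estimate the gain of $((w,t),i)$ by $n$ times the sample average of $f_v(R_t(w,i)\mid U_v)$.

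Each sample is built once, during the sweep. Lines of ancestry can merge but never branch. So if a user can be exposed through at most $b$ slots per round, a table has nonempty entries for at most $bT$ slots, whatever the size of the network.

### 5.2 Determining the sample size

Let $K\ge1$ be the sum of the ranks of the matroids $\mathcal M_t$, and let $\Gamma=|W|\,T\,|H|+1$. Let $\mathrm{LB}>0$ be a lower bound on $\mathrm{OPT}$, such as the score that a single recommendation gives its recipient.

**Theorem 5.** *Let $0<\epsilon<1/6$ and $0<\eta<1$. Run Algorithm 1 with gains estimated from*
$$\theta\ \ge\ \frac{3nK}{\epsilon^2\,\mathrm{LB}}\Big((K+1)\ln\Gamma+\ln\frac2\eta\Big)$$
*independent samples. With probability at least $1-\eta$, it returns a schedule with $F(A)\ge(1/3-2\epsilon)\,\mathrm{OPT}$. Its running time is polynomial in $\theta$ and the size of the instance.*

*Proof.* Fix a schedule $P$ with at most $K$ entries and a pair $(e,i)$ for which $g=g(e,i\mid P)$ is defined. Its estimate $\hat g$ is $n$ times an average of $\theta$ independent variables in $[0,1]$ with mean $g/n$. By Bernstein's inequality,
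$$\Pr\big[\,|\hat g-g|>\epsilon(g+\mathrm{LB}/K)\,\big]\le2\exp\Big(-\frac{\epsilon^2\theta\,\mathrm{LB}}{3nK}\Big).$$
There are at most $\Gamma^{K+1}$ choices of $(P,e,i)$. So with probability at least $1-\eta$ all estimates are accurate simultaneously, which justifies reusing the samples.

On this event, consider a step that selects a pair of true gain $\delta$. The true gain $g$ of every available pair satisfies
$$(1-\epsilon)g\le(1+\epsilon)\delta+2\epsilon\,\mathrm{LB}/K.$$
Using this inequality in the proof of Theorem 2, over all $K$ steps, gives
$$(1-\epsilon)\big(\mathrm{OPT}-F(A)\big)\le2(1+\epsilon)F(A)+4\epsilon\,\mathrm{LB}.$$
Hence $F(A)\ge\frac{1-5\epsilon}{3+\epsilon}\,\mathrm{OPT}\ge(1/3-2\epsilon)\,\mathrm{OPT}$. The running time follows from the recurrence in Section 5.1. ∎

## 6 Conclusions

Diversity of exposure can be optimized within a constant factor even when feeds are finite, recommendations displace other content, and sharing depends on leanings and on time. Under per-round constraints, a plan made backward in time loses a factor of at most 3 against a platform that observes everything, and this factor is exact. Allowing any content-dependent choice between two items removes every polynomial guarantee, unless P = NP.

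Theorem 3 concerns fixed schedules measured against adaptive policies. It leaves open whether an efficient adaptive algorithm can beat 1/3, and whether the best *schedule* can be approximated more closely. We also do not know whether the factor $3+2\sqrt2$ for matroids that span several rounds can be lowered to 3.

## References

[1] E. Pariser. *The Filter Bubble*. Penguin, 2011.

[2] A. Matakos, C. Aslay, E. Galbrun, A. Gionis. Maximizing the diversity of exposure in a social network. arXiv:1809.04393.

[3] L. Weng, A. Flammini, A. Vespignani, F. Menczer. Competition among memes in a world with limited attention. *Scientific Reports*, 2012.

[4] J. Gleeson, J. Ward, K. O'Sullivan, W. Lee. Competition-induced criticality in a model of meme popularity. *Physical Review Letters*, 2014.

[5] K. Garimella, A. Gionis, N. Parotsidis, N. Tatti. Balancing information exposure in social networks. *NeurIPS*, 2017.

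[6] R. Becker, F. Corò, G. D'Angelo, H. Gilbert. Balancing spreads of influence in a social network. arXiv:1906.00074.

[7] A. Vendeville, A. Giovanidis, E. Papanastasiou, B. Guedj. Opening up echo chambers via optimal content recommendation. arXiv:2206.03859.

[8] A. Giovanidis, B. Baynat, C. Magnien, A. Vendeville. Ranking online social users by their influence. *IEEE/ACM Transactions on Networking*, 2021.

[9] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[10] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[11] A. Borodin, Y. Filmus, J. Oren. Threshold models for competitive influence in social networks. *WINE*, 2010.

[12] A. Asadpour, H. Nazerzadeh. Maximizing stochastic monotone submodular functions. arXiv:0908.2788.

[13] D. Bradac, S. Singla, G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461.

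[14] B. Peng, W. Chen. Adaptive influence maximization with myopic feedback. *NeurIPS*, 2019.

[15] G. de Azevedo, U. Hennebelle. Adaptivity gaps for influence maximization: percolation and depletion. arXiv:2611.39973.

[16] A. Désir, V. Goyal, D. Segev, C. Ye. Constrained assortment optimization under the Markov chain-based choice model. *Management Science*, 2020.

[17] R. Udwani. Submodular order functions and assortment optimization. arXiv:2107.02743.

[18] M. Fisher, G. Nemhauser, L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Studies*, 1978.

[19] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause. Streaming submodular maximization: massive data summarization on the fly. *KDD*, 2014.

[20] A. Chakrabarti, S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Mathematical Programming*, 2015.

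[21] R. Holley, T. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Annals of Probability*, 1975.

[22] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
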